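# Greedy Search on Double Clustering Graphs Takes Logarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based similarity search locates a target by repeatedly moving to the neighbor most similar to it. When the data carry two similarity measures, there is a parameter-free way to build the graph: link each object to every object that no third one beats in both measures. Sandberg introduced this *double clustering graph* in 2007. He showed that it is navigable in special cases and conjectured that it is navigable whenever the two measures are independent graph metrics of bounded growth.

We prove the conjecture and determine the order of the search time. For metrics with bounded expansion constant, greedy search from any source $s$ to any other target $t$ takes $\Theta(\log(2d(s,t)))$ steps in expectation. Only the measure that guides the search needs to be a graph metric. On $N$ objects the maximum out-degree is $O(\log N)$ with high probability, so a search uses $O(\log^2N)$ comparisons in expectation.

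## I. Introduction

This paper concerns greedy search on a graph built from two similarity measures. Each object in a database has two descriptions, such as a location and a vector of content features. An object $x$ links to an object $v$ unless some third object is more similar to $x$ than $v$ is under both descriptions. To find a target, one starts anywhere and repeatedly follows the link that ends closest to the target under the first description.

The construction has no parameters, treats the two measures symmetrically, and needs only comparisons of the form "is $w$ closer to $x$ than $v$ is?". Its neighborhoods are Pareto fronts, which also serve as candidate neighborhoods in graph indices for hybrid vector search [15]. Sandberg [1] proposed it as an explanation of how navigable networks can arise without being designed.

The obstacle to analyzing it is dependence. Small-world models usually give each vertex its own random links, so every step of a search is a fresh trial. Here all links come from one random matching between the two descriptions. The search moves between objects that are similar in both, and an object that blocked a useful link at one step may block the next step too. Our contributions are the following.

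- We prove that greedy search takes $O(\log(2d(s,t)))$ expected steps when both measures have bounded expansion constant. This settles Sandberg's conjecture.
- We prove a matching lower bound for every such pair of measures and every source and target.
- We bound the maximum out-degree, and hence the number of comparisons in a search.
- We extend the bounds to second descriptions drawn independently from a cube.

Section II reviews earlier work. Sections III and IV give the notation and the problem, and Section V states the results. Section VI contains the proofs, Section VII gives two extensions, and Section VIII concludes.

## II. Related Work

The closest work is Sandberg's [1]. It analyzes greedy search when both spaces are directed cycles. For general graphs of bounded growth it analyzes a modified, "half-greedy" rule, which follows a long link only if that link halves the distance to the target. We know of no earlier polylogarithmic bound for unmodified greedy search in the general case.

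Kleinberg [2] showed that a grid with independent long links of the right length distribution supports greedy routing in $O(\log^2N)$ steps. Later work treats group structures [3], rank-based links [4], graphs of bounded or fixed growth [5], [18], and comparison-based search under a doubling target distribution [6]. From [2], [4], [6] we take the division of a search into phases and the harmonic sum over ranks that appears in (3). Those analyses rely on links being sampled independently at different vertices.

The expansion constant is due to Karger and Ruhl [7], whose metric skip list combines one metric with a random ordering. Approximate triangle inequalities for ranks were introduced into similarity search in [8]. Our proof also uses the decay of thin annuli in geodesic doubling spaces [16], [17], the independence of records in a random order, and the switching method for random matchings. We prove the versions we need.

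The success of graph indices such as HNSW [9] has prompted a theory of graph-based nearest neighbor search [10]–[12]. Recent results include lower bounds for pure greedy search in high dimension [13] and graphs that can be searched quickly by a modified rule [14]. These works consider a single metric and other graph constructions.

## III. Definitions and Notation

### A. Balls, Ranks and Expansion

In a finite metric space $(X,d)$, let $B(x,r)$ be the closed ball of radius $r$ around $x$. The *rank* of $x'$ with respect to $x$ is
$$\operatorname{rk}_x(x')=|B(x,d(x,x'))|.$$
The space has *expansion constant* at most $c$ if
$$|B(x,2r)|\le c\,|B(x,r)|\qquad\text{for all }x\in X,\ r>0.$$
This is what we mean by bounded growth. The condition is imposed at all radii, so for a graph metric it includes a bound on the degree. We take $c\ge2$ and set $\kappa=\log_2c$. Then $|B(x,\lambda r)|\le c\lambda^\kappa|B(x,r)|$ for $\lambda\ge1$.

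### B. Objects and Labels

The objects are the vertices $V$ of a connected graph $G$ with shortest-path metric $d$. Let $N=|V|\ge2$. The second descriptions, or *labels*, lie in a metric space $(M,\rho)$ with $n=|M|\ge N$. Both spaces have expansion constant at most $c$. Labels are assigned by a uniformly random injection $\pi:V\to M$.

### C. The Double Clustering Graph

For objects $v,w\ne x$, we say that $w$ *dominates* $v$ from $x$ if
$$d(x,w)<d(x,v)\quad\text{and}\quad\rho(\pi(x),\pi(w))<\rho(\pi(x),\pi(v)).$$
The *double clustering graph* has an arc from $x$ to each $v\ne x$ that is undominated from $x$. It contains every edge of $G$.

### D. Phases

Fix a source $s$ and a target $t\ne s$. A vertex $v\ne t$ is in *phase* $j$ if $2^{j-1}<d(v,t)\le2^j$. Let $j^*$ be the phase of $s$. We consider only phases $0\le j\le j^*$.

| Symbol | Meaning |
|---|---|
| $m_j$ | size of the ball $B(t,2^j)$ |
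| $u_j$ | $n/m_j$, the number of labels per vertex of that ball |
| $W_j$ | the ball $B(t,2^{j+2})$ |
| $L_j$ | number of vertices of the search path in phase $j$ |
| $C$ | a constant depending only on $c$, which may change between occurrences |

## IV. Problem Statement

*Greedy search* starts at $s$ and repeatedly moves to the out-neighbor closest to $t$ under $d$. Ties are broken by a fixed order on $V$. Since the edges of $G$ are present, each step reduces the distance to $t$. The number of steps is
$$T(s,t)=\sum_{j=0}^{j^*}L_j.$$
Sandberg conjectured a positive answer to the following question when $n=N$ and $\rho$ is also a graph metric.

> **Navigability of Double Clustering.** For every two spaces of bounded growth, does greedy search reach its target in a logarithmic, or at least polylogarithmic, expected number of steps?

## V. Main Results

Our first theorem gives the logarithmic bound.

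**Theorem 1.** *For every phase $j$, $\mathbb E[L_j]\le C$. Consequently,*
$$\mathbb E[T(s,t)]\le C\log(2d(s,t))=O(\log N).$$

The proof, in Section VI-B, compares the search with a restricted walk that examines only a small *window* of vertex–label pairs at each step. We first show that such a walk leaves a phase quickly from any relevant starting point. We then show that the true search almost always stays inside its windows. The reason is that a newly reached object is far from everything examined before it in at least one of the two metrics, and either alternative leaves enough randomness to supply a useful link.

The bound is tight on every instance.

**Theorem 2.** *For all $s\ne t$, $\ \mathbb E[T(s,t)]\ge\log(2d(s,t))/C$.*

Choosing the next vertex costs at most one comparison per out-neighbor. Our last theorem bounds this cost.

**Theorem 3.** *With probability at least $1-N^{-2}$, every out-degree is at most $C\log N$. The expected number of comparisons in a search is at most $C\log N\cdot\log(2d(s,t))$.*

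## VI. Analysis

Add $n-N$ dummy vertices that belong to no ball, and extend $\pi$ to a uniformly random bijection. We view it as an $n\times n$ array whose rows are vertices and whose columns are labels. A pair $(v,y)$ is a *cell*. It is a *point* if $\pi(v)=y$. A *line* is a row or a column.

### A. Auxiliary Lemmas

**Lemma 4.** *In a space $X$ with expansion constant at most $c$:*

*(a) At least $|B(x,D)|/c$ elements are at distance less than $D>0$ from $x$. At most $k$ elements have rank at most $k$ with respect to $x$, and at least $k/c$ do if $1\le k\le|X|$.*

*(b) $\operatorname{rk}_x(x')\le c\operatorname{rk}_{x'}(x)$, and $\operatorname{rk}_x(x')\le c^2\max\{\operatorname{rk}_x(z),\operatorname{rk}_{x'}(z)\}$ for every $z$.*

*(c) For elements $x_0,\dots,x_p$ and positive weights $w_0,\dots,w_{p-1}$ of sum at most one,*
$$\operatorname{rk}_{x_0}(x_p)\le c^2\max_h w_h^{-\kappa}\operatorname{rk}_{x_h}(x_{h+1}).$$

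*Proof.* (a) The ball $B(x,D/2)$ gives the first claim. The elements of rank at most $k$ form a ball whose size is the largest of their ranks. If some element has rank above $k$, apply the first claim at the distance of the nearest such element.

(b) If $D=d(x,x')$, then $B(x,D)\subseteq B(x',2D)$. Next let $a=d(x,z)$ and $b=d(x',z)$. The ball $B(x,a+b)$ lies in $B(x,2a)$ if $a\ge b$, and in $B(x',4b)$ otherwise.

(c) Let $D$ be the total length of the chain. We may assume $D>0$. Some step $h$ has length $D_h\ge w_hD$, and $B(x_0,D)\subseteq B(x_h,2D_h/w_h)$. ∎

**Lemma 5.** *There is $\gamma\in(0,1]$, depending only on $c$, such that the following hold with $r=2^j$ and $m=m_j$.*

*(a) $2^{j-1}\le m\le c^{j+1}$, and $m_{j+k}\ge2^{\gamma k}m/C$ for $0\le k\le j^*-j$.*

*(b) For $w\in W_j$ and $1\le D\le2r$,*
$$(D/r)^\kappa m/C\le|B(w,D)|\le C(D/r)^\gamma m.$$

*(c) For integers $1\le k\le R$ with $r/2\le R\le2r$,*
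$$|B(t,R)\setminus B(t,R-k)|\le C(k/r)^\gamma m.$$

*Proof.* A shortest path from $t$ to $s$ gives $m\ge2^{j-1}$, and $|B(t,1/2)|=1$ gives $m\le c^{j+1}$.

For any vertex $x$ and integer $1\le k\le d(s,t)/6$, some vertex $x'$ is at distance $3k$ from $x$. The ball $B(x',k)$ is disjoint from $B(x,k)$, lies in $B(x,4k)$, and has size at least $|B(x,k)|/c^2$. Thus $|B(x,4k)|\ge(1+c^{-2})|B(x,k)|$. Iterating gives, for a suitable $\gamma$,
$$|B(x,D)|\le C(D/R)^\gamma|B(x,R)|\qquad(1\le D\le R\le2d(s,t)).$$
For $w\in W_j$, the size of $B(w,r)$ is within a constant factor of $m$. Parts (a) and (b) follow, the lower bound in (b) coming from the expansion condition.

For (c), write $A_k=B(t,R)\setminus B(t,R-k)$. Suppose $2k\le R$ and put $A'=A_{2k}\setminus A_k$. Given $v\in A_k$, choose $v'$ on a shortest path from $v$ to $t$ with $d(v',t)=R-k-\lfloor k/2\rfloor$. Then
$$B(v',k/4)\subseteq A'\cap B(v,2k),\qquad B(v,2k)\subseteq B(v',4k).$$
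Therefore
$$c^{-4}|A_k|\le\sum_{v\in A_k}\frac{|A'\cap B(v,2k)|}{|B(v,2k)|}\le\sum_{w\in A'}\sum_{v\in B(w,2k)}\frac{c}{|B(w,2k)|}=c|A'|.$$
So $|A_{2k}|\ge(1+c^{-5})|A_k|$. Iterate, decreasing $\gamma$ if necessary. ∎

**Lemma 6.** *Let $n\ge12$. In (a) and (b), condition $\pi$ on at most two points, called pinned, and call the other rows and labels free.*

*(a) Any $k$ distinct unpinned cells are all points with probability at most $(6/n)^k$. For an integer $k\ge33\lambda$, a set of at most $\lambda n$ cells contains $k$ or more unpinned points with probability at most $2^{-k}$.*

*(b) Suppose some free rows $v$ are given sets $F_v$ of free labels, and these sets are nested. The probability that $\pi(v)\notin F_v$ for all these rows is at most $\exp(-\sum_v|F_v|/n)$.*

*(c) Let $F,\mathcal T$ be disjoint sets of cells in an $n'\times n'$ array, $n'\ge12$, with at most $n'/4$ cells of $F\cup\mathcal T$ in each line. A uniformly random bijection avoiding $F$ also avoids $\mathcal T$ with probability at most $\exp(-|\mathcal T|/(4n'))$.*

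*Proof.* (a) With $f\ge n-2$ free rows, the probability is zero or $(f-k)!/f!\le(e/f)^k$. The second claim follows from $(6\lambda)^k/k!\le(6e\lambda/k)^k$.

(b) Reveal the rows in order of decreasing $|F_v|$. If the earlier rows avoided their sets, all labels of $F_v$ are still available, so row $v$ avoids them with probability at most $1-|F_v|/n$.

(c) Let $F\subseteq F'\subseteq F\cup\mathcal T$ and $(w,y)\notin F'$. Consider a bijection $\sigma$ avoiding $F'$ with $v=\sigma^{-1}(y)\ne w$. At least $n'/2-2\ge n'/3$ rows $z\notin\{v,w\}$ satisfy $(v,\sigma(z))\notin F'$ and $(z,\sigma(w))\notin F'$. For each, the reassignment
$$w\mapsto y,\qquad v\mapsto\sigma(z),\qquad z\mapsto\sigma(w)$$
gives a bijection that avoids $F'$ and contains $(w,y)$. The result and the pair $(v,z)$ determine $\sigma$. Hence, given that $F'$ is avoided, $(w,y)$ is a point with probability at least $1/(3n'+1)$. Apply this to the cells of $\mathcal T$ in turn. ∎

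**Lemma 7.** *There is $\theta>0$, depending only on $c$, with the following property. Let $1\le D'\le D\le d(v,t)$. Let $Q$ be obtained from $B(v,D)\setminus\{v\}$ by removing at most $D'/2$ vertices, and order $Q$ uniformly at random. With probability at least $1-C(D'/D)^\theta$, there is $D''\in[D',D]$ such that the first element $w$ of $Q\cap B(v,D'')$ satisfies $d(w,t)\le d(v,t)-D'$.*

*Proof.* Consider the integers $g_k=4^k\lceil D'\rceil$, $k\ge0$, with $3g_k\le D$. Let $v_k$ be at distance $2g_k$ from $v$ on a shortest path to $t$, and let $U_k=B(v_k,g_k)$. Every vertex of $U_k$ is closer to $t$ than $v$ is by at least $g_k$. Also $|U_k|\ge g_k$ and
$$U_k\subseteq B(v,3g_k)\subseteq B(v_k,5g_k).$$
So the first element of $Q\cap B(v,3g_k)$ lies in $U_k$ with probability at least $1/(2c^3)$.

For $k\ge1$, the set $U_k$ is disjoint from $B(v,3g_{k-1})$. The event just described is therefore independent of the relative order inside that smaller ball. Hence these events are mutually independent. There are at least $\log_4(D/(6D'))$ of them. ∎

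### B. Proof of Theorem 1

Condition throughout on $\pi(s)=y_0$. The integer $J_0$ below is a sufficiently large constant depending only on $c$.

#### 1) Windows

Fix a phase $j$ and a real parameter $J$ with
$$J_0\le J\le2\kappa j.\tag{1}$$
Write $r=2^j$, $m=m_j$, $u=u_j$ and $W=W_j$. By (1), the quantities $r$, $m$ and $n$ exceed every fixed power of $J$ that occurs below.

The *window* of a cell $e=(v,y)$ with $v\in W$ is the set of cells $(v',y')$ such that
$$d(v,v')\le2r,\qquad\operatorname{rk}_y(y')\le2^Ju,\qquad\operatorname{rk}_v(v')\operatorname{rk}_y(y')\le J^2n.\tag{2}$$
We call $e$ its *center*. The $k$th nearest label has rank at least $k$, so the window has at most
$$\sum_{k\le2^Ju}\min\{Cm,\ J^2n/k\}\le CJ^3n\tag{3}$$
cells. By Lemma 4(b), the same bound, with a larger $C$, holds for the number of cells whose window contains $e$.

A *windowed step* from a point $e=(v,y)$ is defined as follows. If the window contains more than $J^4$ points, stop. Otherwise take the undominated point of the window, other than $e$, that is closest to $t$, using the fixed tie-breaking order. Move to it if it exists and is strictly closer to $t$ than $v$ is. If not, stop.

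Any point that dominates a point of the window is itself in the window. The undominated points of the window are thus exactly the out-neighbors of $v$ that it contains. Domination from $v$ is a strict partial order, which gives a fact we use repeatedly:

> (★) Deleting dominated points does not change the set of undominated points.

Call a point $(v,y)$ *regular* if:

- **(R1)** Its window contains at most $J^4$ points.
- **(R2)** Whenever $1\le D\le2r$, $k\le\min\{n,2^Ju\}$ and $|B(v,D)|\,k\ge J^2n$, some $w\ne v$ satisfies $d(v,w)<D$ and $\operatorname{rk}_y(\pi(w))<k$.

Suppose $(v,y)$ is regular, $v$ is in phase $j$, and $v'$ is its greedy successor. Then
$$\operatorname{rk}_y(\pi(v'))\le2^Ju\quad\Longrightarrow\quad\text{the windowed step from }(v,y)\text{ is the greedy step.}\tag{4}$$
Indeed $d(v,v')\le2r$, and if the last condition of (2) failed, (R2) would give a vertex dominating $v'$.

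**Lemma 8.** *Let $Y$ be a fixed set of at most $4^Ju$ labels. With probability at least $1-2^{-J}$, all points of $W\times Y$ are regular.*

*Proof.* We have
$$\sum_{e\in W\times Y}\Pr(e\text{ is a point})\le1+\frac{|W||Y|}{n-1}\le C4^J.\tag{5}$$
Condition on $e=(v,y)$ being a point. By (3) and Lemma 6(a), (R1) fails with probability at most $C2^{-J^4}$.

For (R2), order the free rows by distance from $v$ and the free labels by distance from $y$. Let $D,k$ be as in (R2), and put $p=|B(v,D)|$. Then $p,k\ge J^2$ and $2^{-J}m\le p\le Cm$. Let $p'$ be the power of two in $(p/(4c),p/(2c)]$. By Lemma 4(a), the first $p'$ free rows are at distance less than $D$, and the first $\lfloor J^2n/(16c^2p')\rfloor$ free labels have rank less than $k$.

By Lemma 6(b), the product of these two sets contains no point with probability at most $e^{-J^2/C}$. This product depends only on $p'$, which takes at most $J+C$ values. A union bound using (5) completes the proof. ∎

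#### 2) Windowed steps leave a phase quickly

Set $\alpha=101/\gamma$ and $A=(\kappa+1)\alpha+1$.

**Lemma 9.** *Let $Y$ be a fixed set of at most $4^Ju$ labels. With probability at least $1-2^{-J}$, there is no sequence of $\lceil J^A\rceil+1$ points, all in phase $j$ and with labels in $Y$, in which each point is reached from the previous one by a windowed step.*

*Proof.* Let $D=\lfloor rJ^{-\alpha}\rfloor$ and $k=\lceil J^{\kappa\alpha}\rceil$. Cover the phase by at most $J^\alpha$ disjoint *shells* $\{v:p<d(v,t)\le p+D\}$, with $p$ an integer and $r/2\le p<r$. A sequence as in the statement has $k+1$ consecutive points
$$e_h=(x_h,z_h),\qquad0\le h\le k,$$
in one shell. Call such a sequence *slow*, and fix the shell. Define
$$K=B(t,p),\qquad W'=\{v:p-3D<d(v,t)\le p+4D\}.$$
Lemma 5(c) gives $|W'|\le J^{-100}m$.

For $x$ in the shell, fix $x'$ at distance $2D$ from $x$ on a shortest path to $t$, and let $U(x)=B(x',D)$. Then
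$$U(x)\subseteq K\cap B(x,3D),\qquad B(x,3D)\subseteq W',\qquad|U(x)|\ge J^{-\kappa\alpha}m/C.\tag{6}$$

Put $b=J^{10}u$. Two labels are *close* if either has rank at most $b$ with respect to the other. Define
$$Z(z)=\{y\ne z:\operatorname{rk}_z(y)\le b/c^2\}.$$
By Lemma 4, $|Z(z)|\ge J^9u$, each label is close to at most $cb$ labels, and $Z(z)\cap Z(z')=\emptyset$ unless $z,z'$ are close. The box $B(x,3D)\times Z(z)$ lies in the window of $(x,z)$.

*Few points have twins.* Call two distinct cells with rows in $W'$ *twins* if their labels are close. A cell has at most $|W'|cb\le J^{-80}n$ twins.

Suppose at least $k/2$ of the points $e_0,\dots,e_{k-1}$ of a slow sequence have a twin that is a point. Choose one such twin for each. Together with $e_0,\dots,e_{k-1}$ this gives at most $2k$ points. They are connected by twin edges and by window edges, where a window edge joins two cells one of which lies in the window of the other.

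The twin edges cover at least $k/2$ points, so they contain a forest with at least $k/4$ edges. Extend this forest to a spanning tree. Root the tree at $(s,y_0)$ if it contains that point, and at $e_0$ otherwise.

There are at most $8^q$ rooted plane trees with $q$ edges of two types. Given a parent cell, a window edge allows at most $J^4n$ choices of child and a twin edge at most $J^{-80}n$. By Lemma 6(a) and (5), such a tree of points exists with probability at most
$$C4^J\sum_{q\le2k}(48J^4)^qJ^{-20k}\le C4^JJ^{-k}.\tag{7}$$

Outside this event, every slow sequence has a set $I\subseteq\{0,\dots,k-1\}$, of size at least $k/2$, such that
$$\begin{gathered}\text{the sets }Z(z_h),\ h\in I,\text{ are pairwise disjoint, and}\\ (B(x_h,3D)\setminus K)\times Z(z_h)\text{ contains no point for }h\in I.\end{gathered}\tag{8}$$

*Some point links into $K$.* Fix the starting cell $e_0$. Along a slow sequence, none of the first $k$ windows has an undominated point in $K$, since the walk would then enter $K$. By (★), the same sequence results if all points with rows in $K$ are ignored.

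Accordingly, make $k$ windowed steps from $e_0$ while ignoring $K$. Record as the *transcript* the points outside $K$ in the $k$ windows. Consider a transcript in which all steps are completed within the shell and (8) holds for some $I$ of size at least $k/2$. The transcript determines whether this is so, and we fix one such $I$ for it. Let
$$\mathcal T=\bigcup_{h\in I}U(x_h)\times Z(z_h).$$
Suppose $\mathcal T$ contains a point, in the box indexed by $h$. That point is undominated from $x_h$, or is dominated by an undominated point. In either case $B(x_h,3D)\times Z(z_h)$ contains an undominated point, which lies in $K$ by (8). So a slow sequence with this transcript requires $\mathcal T$ to contain no point.

Conditioning on the transcript fixes at most $kJ^4$ points and forbids a set $F$ of at most $kJ^4n$ cells, none of them in the rows of $K$. It imposes no other condition. At most $20kJ^4$ lines contain more than $n/10$ cells of $F$. Condition also on the points in those lines.

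Remove the rows and columns of all fixed points, including $(s,y_0)$. There are at most $22kJ^4$ of these points. What remains is a uniformly random bijection avoiding $F$, on an array of side $n'\ge4n/5$. By (6) and (8), the number of surviving cells of $\mathcal T$ is at least
$$\left(\tfrac12kJ^9u-22kJ^4\right)\left(J^{-\kappa\alpha}m/C-22kJ^4\right)\ge J^8n.$$
A column of $\mathcal T$ has at most $|W'|\le n/10$ cells, and a row has at most $kb\le n/10$. By Lemma 6(c), $\mathcal T$ contains no point with conditional probability at most $e^{-J^8/4}$.

Sum over transcripts, over starting cells using (5), and over shells. Together with (7), the failure probability is at most
$$CJ^\alpha4^J\left(J^{-k}+e^{-J^8/4}\right)\le2^{-J}.\qquad∎$$

These lemmas already give a polylogarithmic bound. Take $J=2\kappa j$, so that $2^Ju\ge n$, and take $Y=M$. By (4) and Lemmas 8 and 9, for $j\ge J_0$,
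$$\Pr\left(L_j>\lceil(2\kappa j)^A\rceil\right)\le2\cdot4^{-j}.\tag{9}$$
To obtain a constant per phase, we must allow $J$ to be a constant.

#### 3) Greedy steps are windowed steps

Fix $j$ and $J_0\le J\le\sqrt j$. For $j\le i\le j^*$, define
$$J_i=J+\sqrt{i-j},\qquad\ell_i=\lceil J_i^A\rceil,\qquad Y_i=\{y:\operatorname{rk}_{y_0}(y)\le4^{J_i}u_i\}.$$
Then $J_i\le\sqrt{2i}$, so $(i,J_i)$ satisfies (1). Also $J_{i+k}\le J_i+\sqrt k$.

The *run* starts at $(s,y_0)$. At a point in phase $i\ge j$, it stops if it has already made $\ell_i$ steps from that phase. Otherwise it *inspects* the window with parameters $(i,J_i)$ and attempts a windowed step. It also stops on reaching $t$ or a phase below $j$. For a label set $Z$ with $y_0\notin Z$, the *run without $Z$* follows the same rules while ignoring all points with labels in $Z$.

**Lemma 10.** *In any of these runs, all columns of the windows inspected in phases $i$ and above belong to $Y_i$.*

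*Proof.* Such a column is joined to $y_0$ by a chain of labels. For each $k\ge0$, the chain has at most $\ell_{i+k}$ steps made in phase $i+k$, each of rank at most $2^{J_{i+k}}u_{i+k}$. Give these steps weight $1/(2(k+1)^2\ell_{i+k})$. By Lemmas 4(c) and 5(a), the rank of the column with respect to $y_0$ is at most
$$C\max_{k\ge0}\left((k+1)^2(J_i+\sqrt k)^A\right)^\kappa2^{J_i+\sqrt k-\gamma k}u_i\le CJ_i^{A\kappa}2^{J_i}u_i\le4^{J_i}u_i.\qquad∎$$

Until the end of Lemma 12, fix $i$ and end every run once it has passed phase $i$. Write $J,r,m,u,W$ for $J_i,2^i,m_i,u_i,W_i$. Note that $r\ge2^{J^2/2}$ and $|Y_i|\le n/2$.

The run without $Z$ can be simulated by asking for the row of each label outside $Z$ that is a column of an inspected window. We regard $y_0$ as already asked. Lemma 10 then gives:

> (★★) Given the answers up to any stage of the simulation, the unasked labels, including all of $Z$, are matched uniformly to the unrevealed rows. There are at least $n/2$ such rows.

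Call the phases from $i$ to $i+\lfloor J^2\rfloor$ *recent*, and the higher ones *old*. Put $k_0=\lfloor J^2\rfloor+1$. Let $Y^{\rm old}=Y_{i+k_0}$ if old phases exist, and $Y^{\rm old}=\emptyset$ otherwise. All columns of old windows lie in $Y^{\rm old}$. Each label of $Y^{\rm old}$ has rank at most
$$C4^{2J+1}2^{-\gamma J^2}u\le2^{-J}u$$
with respect to $y_0$. If old phases exist then $s\notin W$. Hence
$$\Pr(W\times Y^{\rm old}\text{ contains a point})\le C2^{-J}.\tag{10}$$

The *landmarks* of a run are:

- the point $(s,y_0)$;
- the points it reaches in recent phases;
- the non-ignored points in those inspected recent windows that pass the bound on the number of points.

In a recent phase the parameter is at most $2J$. So every run has at most $\lambda=J^{A+7}$ landmarks.

A point $(v,y)$ with $v\in W$ and $y\ne y_0$ is *$(R,D)$-crowded* if, in the run without $y$, some landmark label $z$ satisfies $\operatorname{rk}_z(y)\le Ru$ and some landmark vertex is within distance $D$ of $v$. The two landmarks may differ.

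**Lemma 11.** *If $R\ge J^{A+10}$ and $1\le D\le r$, an $(R,D)$-crowded point exists with probability at most $C\lambda^2R(D/r)^\gamma$.*

*Proof.* Let $E_y$ be the event that some landmark label $z$ of the full run has $\operatorname{rk}_z(y)\le Ru$. Let $E'_y$ be the same event for the run without $y$. We claim that
$$\Pr(E'_y)\le2\Pr(E_y).$$
This is immediate if $\operatorname{rk}_{y_0}(y)\le Ru$. Otherwise $y\notin Y^{\rm old}$. Follow the run without $y$ until it first acquires a landmark witnessing $E'_y$. Every recent window inspected by then has a center label $z$ with $\operatorname{rk}_z(y)>Ru$, because its center became a landmark before the inspection. By (2), these windows together contain at most $4\lambda J^2m/R\le n/4$ cells of column $y$.

By (★★), the point with label $y$ avoids these cells with probability at least $1/2$. In that case the full run acquires the same landmark. This proves the claim.

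At most $C\lambda(D/r)^\gamma m$ vertices of $W$ are within distance $D$ of a landmark, by Lemma 5(b) with radius $2D$. Using (★★) again, the probability in the statement is at most
$$\sum_y\Pr(E'_y)\,\frac{C\lambda(D/r)^\gamma m}{n}.$$
Finally, $\sum_y\Pr(E_y)\le\lambda Ru$ and $um=n$. ∎

**Lemma 12.** *There is $\varepsilon\in(0,1)$, depending only on $c$, such that the following hold with probability at least $1-2^{-\varepsilon J}$. The box $W\times Y^{\rm old}$ contains no point. At every point that the run reaches in phase $i$, the windowed step is the greedy step.*

*Proof.* Let $a=2\kappa/\gamma$, and define $q_0<\dots<q_7$ by $q_7=2^J$ and $q_{k+1}=q_k^a$. Each $q_k$ is exponential in $J$. Exclude the following events:

- some point is $(q_2,r/q_3)$-crowded or $(q_4,r/q_5)$-crowded;
- $W\times Y^{\rm old}$ contains a point;
- $W\times Y_i$ contains an irregular point, or more than $\sqrt r$ points.

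By Lemmas 8 and 11, (10), and Markov's inequality applied to (5), their total probability is at most
$$C\lambda^2/q_2+C2^{-J}+C4^J/\sqrt r.$$

Let $e_h=(v,y)$ be a point of the run in phase $i$. The *earlier landmarks* are the landmarks acquired by the time the run reaches $e_h$, other than $e_h$ itself.

Suppose $h\ge1$. In each window before that of $e_{h-1}$, the point $e_h$ is absent or dominated. Otherwise the run would already have come at least as close to $t$ as $v$. By (★), the run without $y$ also reaches $e_{h-1}$ and inspects its window. So every earlier landmark is a landmark of the run without $y$. Since $e_h$ is not $(q_2,r/q_3)$-crowded, one of the following two cases holds. We place $h=0$ in Case 2.

**Case 1: $\operatorname{rk}_z(y)>q_2u$ for every earlier landmark label $z$.**

Let $Z_y=\{y'\ne y:\operatorname{rk}_y(y')\le q_1u\}$. By Lemma 4(b),
$$\operatorname{rk}_z(y)>q_2u\ \text{ and }\ y'\in Z_y\quad\Longrightarrow\quad\operatorname{rk}_z(y')>q_2u/c^2.\tag{11}$$
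Thus $Z_y$ contains no earlier landmark label and is disjoint from $Y^{\rm old}$. No point with a label in $Z_y$ lies in an earlier window. Therefore the following event $H_y$ occurs:

> The run without $Z_y$ reaches label $y$ in phase $i$. Every earlier recent center has a label $z$ with $\operatorname{rk}_z(y)>q_2u$. On arrival, the simulation has revealed at most $\sqrt r$ rows of $W$.

We analyze $H_y$ for each fixed $y$ with $\operatorname{rk}_{y_0}(y)>q_2u$, without conditioning on the excluded events. Condition on answers, up to arrival, for which $H_y$ holds. Let $v$ be the vertex reached.

By (2), (11) and (★★), some point with a label in $Z_y$ lies in an earlier window with probability at most
$$q_1u\cdot\lambda\cdot\frac{4c^2J^2n}{q_2u}\cdot\frac2n\le\frac12.$$
If none does, the full run also reaches $y$ in phase $i$. It follows that
$$\sum_y\Pr(H_y)\le2(\ell_i+1).$$

Let $Q$ be the set of unrevealed vertices of $B(v,r/2)$. Order $Q$ by label, using a fixed order of $M$ that refines distance from $y$. By (★★), this order is uniform. Apply Lemma 7 with $D=r/2$ and $D'=r/q_0\ge2\sqrt r$. The probability that, for some $y$, the event $H_y$ occurs and the conclusion of Lemma 7 fails is at most $C\ell_iq_0^{-\theta}$. Exclude this event too.

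Return to $e_h$, and let $w,D''$ be given by Lemma 7. By Lemma 5(b),
$$|B(v,D'')|\,q_1u\ge q_0^{-\kappa}q_1n/C\ge J^2n.$$
By (R2), the ball $B(v,D'')$ contains a vertex with a label in $Z_y$. That vertex is unrevealed, so it belongs to $Q$. Since $w$ comes first in $Q\cap B(v,D'')$, we get $\pi(w)\in Z_y$. Every revealed vertex other than $v$ has a label farther from $y$ than all of $Z_y$. Hence no vertex dominates $w$, and $v$ has an out-neighbor closer to $t$ by at least $r/q_0$.

**Case 2: every earlier landmark vertex is at distance more than $r/q_3$ from $v$.**

Let $Q_v=B(v,r/q_5)\setminus\{v\}$. We claim that the following event $G_v$ occurs:

> The run reaches $v$, we have $s\notin Q_v$, and no cell of $Q_v\times\pi(Q_v)$ lies in a window inspected before arrival.

For $h=0$ this is immediate. Otherwise $(s,y_0)$ is an earlier landmark, so $s\notin Q_v$.

Let $w\in Q_v$. Since $w\in W$, its label is outside $Y^{\rm old}$, and no old window meets column $\pi(w)$. The point $(w,\pi(w))$ lies in no earlier recent window either, since it would then be an earlier landmark. So the run without $\pi(w)$ follows the same path to $e_h$ and has $e_h$ as a landmark.

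The point $(w,\pi(w))$ is not $(q_4,r/q_5)$-crowded. Hence $\operatorname{rk}_z(\pi(w))>q_4u$ for every earlier recent center $(x,z)$. For every $w'\in Q_v$, Lemmas 4(b) and 5(b) give
$$\operatorname{rk}_x(w')\ge|B(w',r/(2q_3))|/c\ge q_3^{-\kappa}m/C.$$
The product of these two ranks exceeds $4J^2n$, so $(w',\pi(w))$ is outside the window of $(x,z)$. This proves the claim.

For each fixed $v$ in phase $i$, the event $G_v$ is invariant under permuting the labels within $Q_v$, because such a permutation changes none of the earlier windows. Given $G_v$, the order of $Q_v$ by label distance from $\pi(v)$, with ties broken by a fixed order of $M$, is therefore uniform. Moreover $\sum_v\Pr(G_v)\le\ell_i+1$.

Apply Lemma 7 with $D=r/q_5$ and $D'=r/q_6$. No vertices have been removed from the ball, so the vertex it supplies is undominated. After excluding a further event of probability at most $C\ell_i(q_5/q_6)^\theta$, the vertex $v$ has an out-neighbor closer to $t$ by at least $r/q_6$.

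**Conclusion.** In both cases the greedy successor $v'$ of $v$ satisfies $d(v,v')\ge r/q_6$. We also have $2^Ju\le n$ and
$$|B(v,r/q_6)|\,2^Ju\ge q_6^{-\kappa}q_7n/C\ge J^2n.$$
By (R2), some vertex other than $v$ is at distance less than $r/q_6$ from $v$ and has label rank less than $2^Ju$. It does not dominate $v'$, so $\operatorname{rk}_y(\pi(v'))\le2^Ju$. Now apply (4).

All excluded probabilities are exponentially small in $J$, which proves the lemma. ∎

#### 4) Completing the proof

Return to the original parameter $J$, with $J_0\le J\le\sqrt j$. For every $i$ from $j$ to $j^*$, apply Lemma 12, and Lemma 9 with $Y=Y_i$. The probability that any of these applications fails is at most
$$2\sum_{i\ge j}2^{-\varepsilon J_i}\le C2^{-\varepsilon J}.\tag{12}$$
If none fails, every windowed step of the run is a greedy step. By Lemmas 9 and 10, the run never reaches $\ell_i+1$ points in phase $i$. It therefore follows the greedy path until it has passed phase $j$, and
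$$\Pr\left(L_j>\lceil J^A\rceil\right)\le C2^{-\varepsilon J}.\tag{13}$$

Always $L_j\le2^j$, which suffices when $j<J_0^2$. For larger $j$, (9) and (13) give
$$\mathbb E[L_j]\le\lceil J_0^A\rceil+C\sum_{J\ge J_0}(J+1)^A2^{-\varepsilon J}+Cj^A2^{-\varepsilon\lfloor\sqrt j\rfloor}+2^{j+1}4^{-j}\le C.$$
There are $j^*+1=O(\log(2d(s,t)))$ phases. ∎

### C. Proof of Theorem 2

Choose a constant $J\ge J_0$ for which the right side of (12) is at most $1/2$, and let $k_0=\lfloor J^2\rfloor+1$. Fix $j$ with $k_0\le j\le j^*-k_0$. With probability at least $1/2$, the run follows the greedy path past phase $j$ and $W_j\times Y_{j+k_0}$ contains no point.

On this event, consider the first vertex of the path at distance at most $2^{j+k_0-1}$ from $t$. Its label belongs to $Y_{j+k_0}$ by Lemma 10. It therefore lies outside $W_j$, and its phase is strictly between $j$ and $j+k_0$. Hence
$$\mathbb E[L_{j+1}+\dots+L_{j+k_0-1}]\ge\tfrac12.$$
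Summing over $j$ gives $k_0\,\mathbb E[T(s,t)]\ge(j^*-2k_0)/2$. Together with $T(s,t)\ge1$, this proves the theorem. ∎

### D. Proof of Theorem 3

We may assume $N\ge12$. Fix a vertex $x$ and condition only on its label. Number the other labels $1,\dots,n-1$ in order of distance from $\pi(x)$.

Let $B_k=B(x,2^k)\setminus\{x\}$, so that $B_{-1}=\emptyset$. Let $k^*$ be the largest $k$ for which some vertex is at distance $2^k$ from $x$. For $0\le k\le k^*$,
$$|B_{k+1}|\le2c|B_k|,\qquad|B_k\setminus B_{k-1}|\ge|B_k|/C.$$
For the second inequality with $k\ge3$, use a ball of radius $2^k/8$ around a vertex at distance $3\cdot2^k/4$ from $x$. For $k\le2$, the difference is nonempty and $|B_k|\le c^3$.

Let $\mu_k$ be the smallest label number in $B_k$, and put $\nu_k=\lfloor\mu_k|B_k|/n\rfloor$. For fixed nonnegative integers $\nu'_k$, apply Lemma 6(b) to the rows of the sets $B_k\setminus B_{k-1}$. This gives
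$$\Pr(\nu_k\ge\nu'_k\text{ for all }k\le k^*)\le\exp\Big(1-\sum_k\nu'_k/C\Big).$$
Let $L=\lceil\log_2N\rceil+1$. For an integer $p$, at most $(e(p+1))^L$ sequences $\nu'$ have sum at most $pL$. Taking $p$ to be a large constant, we obtain $\sum_k\nu_k\le pL$ except with probability $N^{-3}/2$.

An out-neighbor in $B_{k+1}\setminus B_k$ has a label no farther from $\pi(x)$ than label number $\mu_k$. By Lemma 4(a), its label number is at most
$$c\mu_k\le c(\nu_k+1)n/|B_k|.$$
So when $\sum_k\nu_k\le pL$, all out-neighbors, including those in $B_0$, lie in a set of at most $CLn$ cells determined by $\nu$. Apply Lemma 6(a) and take a union bound over the possible sequences $\nu$. For a large enough constant $C'$, none of these sets contains more than $C'L$ points, except with probability $N^{-3}/2$.

A union bound over $x$ proves the degree bound. A search never uses more than $N^2$ comparisons, so the second claim follows from Theorem 1. ∎

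## VII. Extensions

### A. Searching Under Either Measure

Suppose $n=N$ and $\rho$ is also the metric of a connected graph. Domination is symmetric in the two metrics, and $\pi^{-1}$ is a uniformly random bijection. Theorems 1–3 therefore also hold with $d$ and $\rho$ exchanged. In Sandberg's original setting, one graph of logarithmic degree thus supports greedy search in logarithmically many steps under each of the two measures.

### B. Continuous Labels

**Corollary 13.** *Theorems 1–3 hold when the labels are independent and uniform in $[0,1]^p$ with the Euclidean metric. The constants depend only on $c$ and $p$.*

*Proof.* Divide the cube into $q^p$ equal subcubes and round each label to the center of its subcube. The expansion constant of the resulting grid is bounded in terms of $p$ alone. Given that the rounded labels are distinct, they form a uniformly random injection into the grid.

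Almost surely, the original labels have distinct positive pairwise distances. Hence, with probability tending to one as $q\to\infty$, the rounded labels are distinct and give the same double clustering graph. Since $N$ is fixed and our bounds do not depend on $n$, they pass to the limit. ∎

## VIII. Conclusions

Two independent similarity measures of bounded expansion define a graph on which greedy search under a graph metric takes $\Theta(\log(2d(s,t)))$ expected steps. Both the construction and the search use only comparisons.

Several questions remain. We have made no attempt to optimize the dependence on $c$. Our proof uses the uniformity of the label assignment, and it would be useful to know how much correlation between the two measures can be tolerated. It is also natural to ask whether a polylogarithmic bound survives with no growth assumption on the labels.
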